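# ON THE NUMBER OF ENVIRONMENTS NEEDED FOR PATTERN CLASSIFICATION WITHOUT A TEACHER

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

An observer who has no teacher sees only the mixture of the categories, whereas the Bayes decision rule depends on the separate terms of that mixture. Tanaka [14] showed how to follow the mixture along a dependent sequence of patterns whose law changes with time, and proposed to regard each of its modes as a category. But one category may have several modes, and several categories may produce one mode. The question remains when the true categories can be learned.

The usual answers assume a known family of distributions ([16]), independent coordinates within each category ([5]), a Markov law for the categories ([4]), or groups of patterns known to share a category ([15]). We shall instead use the change of the law itself. Suppose that the same $s$ categories are met in several *environments*, and that each category is displaced in its own unknown way in each environment. How many environments are needed?

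With the environment as a covariate, this is a question about mixtures of regressions. Hunter and Young [6] and Ma, Wang, Xu and Yao [9] treat displacements linear in a covariate which fills an open set. Aragam and Yang [1] require an environment in which the categories are separated. The closest work is that of Kitamura and Laage [7], who mainly use a continuous covariate and conditions on transforms at infinity. For two categories they also obtain identification from three environments, when the weights are constant and the ratio of the two characteristic functions tends to zero. In image analysis, three frames have been used to separate two layers moving with constant velocities ([2]). We know of no earlier determination of the number of environments for general $s$ and unrestricted distributions.

We prove that this number is $s+1$.

1. For **any** $s$ probability laws on $R^d$ and almost every choice of their translations, $s+1$ mixtures determine all their terms, up to order in each environment. This holds for all positive weights, which may vary with the environment. The uniqueness is among all representations with at most $s$ categories. No density, moment, symmetry or separation is assumed. The exceptional null set depends on the laws.
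2. The number $s+1$ still suffices, in the same sense, when each category changes both its location and its coordinate scales, within the class of laws whose characteristic functions are $O(\exp(-|u|^\varepsilon))$ for some $\varepsilon>0$. It also suffices for exponential tilts of arbitrary densities.
3. For $s\ge2$, $s$ environments do not suffice. They can fail on an open set of translations even when all weights are known and equal.
4. For translations of arbitrary densities, at least $s+1$ observed environments in general position allow one to learn $s$ and the Bayes rule for the realized frequencies of the categories. The sequence of categories may be arbitrarily dependent, provided each has positive lower frequency in each environment. If no two densities are translates of each other, the displacements are learned at the rate $n^{-1/2}$. We make no claim of computational efficiency.

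The first two statements are cases of one theorem on solvable groups. As in [2], we eliminate unknown distributions by combining transformed mixtures. We then force the true and the competing representations to agree by counting dimensions and spanning trees. The ring-theoretic step is due to Tamari [13], and the trees are those used by Sturmfels and Zelevinsky [12] to describe leading terms of maximal minors.

Section 2 contains three lemmas, and Section 3 describes the model. Section 4 proves statements 1 to 3, and Section 5 proves statement 4.

## § 2. Preliminaries.

Let a group $\mathcal G$ act linearly on a real vector space $\mathcal M\ne\{0\}$, and let $\chi$ be a homomorphism of $\mathcal G$ onto the additive group $R$. We impose two conditions:

(A1) $\mathcal G$ is solvable,

(A2) for every nonzero $F\in\mathcal M$, the family $(gF)_{g\in\mathcal G}$ is linearly independent.

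Let $\mathcal A=R[\mathcal G]$ be the ring of finite real combinations of elements of $\mathcal G$. Condition (A2) says that $aF\neq0$ whenever $a\in\mathcal A$ and $F\in\mathcal M$ are nonzero. In particular, $\mathcal A$ has no zero divisors.

LEMMA 1. *Let $H$ be a subgroup of $\mathcal G$ and $Y$ an $(r+1)\times r$ matrix over $R[H]$. Then $wY=0$ for some nonzero row vector $w$ over $R[H]$.*

PROOF. We may suppose $r\ge1$. Let $S\subset H$ be a finite set supporting the entries of $Y$. Solvable groups are amenable, so there is a finite $\Phi\subset H$ with $|\Phi S|<(1+1/r)|\Phi|$. For $w$ supported in $\Phi$, the condition $wY=0$ consists of at most $r|\Phi S|$ homogeneous real linear equations in $(r+1)|\Phi|$ unknowns. ∎

The case $r=1$, together with the involution $g\mapsto g^{-1}$, shows that $\mathcal A$ is a left and right Ore domain. We use the following standard consequences ([8], § 10). The ring $\mathcal A$ has a skew field of fractions $\mathcal D$. Finitely many elements of $\mathcal D$ have a common denominator on either side. The torsion-free module $\mathcal M$ embeds in the left $\mathcal D$-vector space $\mathcal D\otimes_{\mathcal A}\mathcal M$.

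LEMMA 2. *For $F_1,\dots,F_p\in\mathcal M$ there is a finite-dimensional $\mathbb Q$-subspace $\Gamma$ of $R$ with the following property. Put $\Lambda=R/\Gamma$ and $\deg g=\chi(g)+\Gamma$, and let $\mathcal N_v$ be the real span of $\{gF_i:\deg g=v,\ i\le p\}$. Then the sum $\mathcal N=\sum_{v\in\Lambda}\mathcal N_v$ is direct.*

PROOF. Choose a basis of the $\mathcal D$-span of the $F_i$, and let $d_1(\mu),\dots,d_r(\mu)$ be the coordinates of $\mu\in\mathcal N$. Take $b\in\mathcal A\setminus\{0\}$ such that all $d_j(F_i)b$ lie in $\mathcal A$. Then $L\mu=(d_j(\mu)b)_{j\le r}$ defines an injective left $\mathcal A$-linear map $\mathcal N\to\mathcal A^r$. Let $\Gamma$ be spanned by the values of $\chi$ on the finitely many group elements occurring in $LF_1,\dots,LF_p$. Only group elements of degree $v$ occur in $L\mathcal N_v$, so the sum is direct. ∎

Independence of degrees will always mean linear independence in the $\mathbb Q$-space $\Lambda$, which has infinite dimension.

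Given a $\mathbb Q$-linear map $\ell:\Lambda\to\mathbb Q$, order $\Lambda$ first by the value of $\ell$ and then lexicographically in some basis. This total order is compatible with addition. For a nonzero element of $\mathcal A$ or $\mathcal N$, let $\lambda(\cdot)$ be the lowest degree occurring in it. By (A2), $\lambda$ is additive on products. We shall repeatedly use the following fact:

(2.1) *in a nonempty vanishing sum of nonzero terms, the least value of $\lambda$ is attained at least twice.*

LEMMA 3. *Let $Y=(y_{tk})$, $0\le t\le s$, $1\le k\le s$, be a matrix of nonzero real multiples of group elements, whose degrees $\eta_{tk}$ are independent. Let $w\in\mathcal A^{s+1}$ be nonzero with $wY=0$.*

(i) *Every $w_t$ is nonzero, and $Y:\mathcal M^s\to\mathcal M^{s+1}$ is injective.*

(ii) *Let $C$ be a nonempty finite set, and suppose that*
$$\sum_{j\in C}w_{t(j)}\mu_j=0,\qquad \mu_j\in\mathcal N_{v_j}\setminus\{0\},\tag{2.2}$$
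*where the pairs $(t(j),v_j)$ are distinct. Then $|C|\ge s+1$.*

(iii) *If $|C|=s+1$ in* (ii), *then $j\mapsto t(j)$ is a bijection, and there are $k$ and $Z\in\mathcal N$ such that $\mu_j=y_{t(j)k}Z$ for all $j$.*

PROOF. Let $\mathcal T$ be any tree on the vertices $0,\dots,s$, with its edges numbered $1,\dots,s$. Choose $\ell$ so that $\ell(\eta_{tk})=0$ if $t$ is an end of edge $k$, and $\ell(\eta_{tk})=1$ otherwise.

Among the $t$ with $w_t\ne0$, let $S$ be the set of those minimizing $\ell(\lambda(w_t))$. If $S$ omitted a vertex, some edge $k$ would have exactly one end in $S$. That end would give the unique lowest term of $\sum_tw_ty_{tk}=0$, contrary to (2.1). So every $w_t$ is nonzero, and $\ell(\lambda(w_t))$ does not depend on $t$. Applying (2.1) again, we obtain
$$\lambda(w_{t'})-\lambda(w_t)=\eta_{tk}-\eta_{t'k}\quad\text{if edge }k\text{ joins }t\text{ and }t'.\tag{2.3}$$

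The argument applies to every nonzero left null vector of $Y$. Hence rows $1,\dots,s$ are independent and form an invertible matrix over $\mathcal D$. This proves (i).

By (2.1) and (2.2), there are $j\neq j'$ such that
$$v_j-v_{j'}=\lambda(w_{t(j')})-\lambda(w_{t(j)}).$$
Here $t(j)\ne t(j')$, since the pairs $(t(j),v_j)$ are distinct. Thus $v_j-v_{j'}$ is the sum of the right sides of (2.3) along the path in $\mathcal T$ from $t(j)$ to $t(j')$. The $\eta_{tk}$ being independent, this sum determines the path and the numbers of its edges. Consequently each pair $\{j,j'\}$ is associated with at most one numbered path, and **every numbered tree contains one of these paths.**

Choose a numbered tree uniformly at random. By symmetry, its edge $k$ joins two prescribed vertices with probability $1/\binom{s+1}2$. A prescribed numbered path with two or more edges has strictly smaller probability, since some tree contains its first edge but not its second. Therefore $\binom{|C|}2\ge\binom{s+1}2$, which is (ii).

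If $|C|=s+1$, every pair must be associated with a path of one edge. The $t(j)$ are then distinct, and we may index $C$ by $t$. We have
$$v_t-v_{t'}=\eta_{tk}-\eta_{t'k}\quad\text{with }k=k(t,t').$$
For distinct $t,t'\ge1$ this expression contains no $\eta_{0k}$. Comparison with $(v_t-v_0)-(v_{t'}-v_0)$ shows that $k(t,0)$ has the same value $k$ for all $t\ge1$. The elements $Z_t=y_{tk}^{-1}\mu_t$ therefore have a common degree. From (2.2) and $wY=0$ we get
$$\sum_{t=1}^sw_t\,y_{tk}(Z_t-Z_0)=0.$$
This relation has at most $s$ nonzero terms, so by (ii) it has none. Hence $Z_t=Z_0$ for all $t$. ∎

## § 3. The Model and the Bayes decision rule.

There are $s$ categories $\theta_1,\dots,\theta_s$ and $T$ environments $t=0,\dots,T-1$. The category $\theta_i$ has a *shape* $F_i$, which is a probability law on $R^d$. In environment $t$ it undergoes a transformation $g_{ti}\in\mathcal G$ and receives a weight $q_{ti}>0$. Unclassified patterns reveal the mixtures
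$$P_t=\sum_{i=1}^s\nu_{ti},\qquad \nu_{ti}=q_{ti}\,g_{ti}F_i.\tag{3.1}$$
We call the $\nu_{ti}$ the *components*. The shapes, transformations and weights are all unknown.

If $\nu_{ti}$ has a density $p_{ti}$, a decision rule $\psi:R^d\to\{1,\dots,s\}$ has the risk
$$\mathcal R_t(\psi)=\sum_i\int_{\{\psi\ne i\}}p_{ti}(x)\,dx.$$
The Bayes rule chooses the largest $p_{ti}(x)$ and attains the minimum $\mathcal R_t^*$. If $\psi$ chooses instead the largest of some functions $\tilde p_i(x)$, a pointwise comparison gives
$$\mathcal R_t(\psi)-\mathcal R_t^*\le\sum_i\|\tilde p_i-p_{ti}\|_1.\tag{3.2}$$

Without a teacher the names of the categories cannot be known, so the aim is to determine the components up to order. By a *competitor* we mean any representation
$$P_t=\sum_{k=1}^rq'_{tk}\,g'_{tk}G_k\quad\text{for all }t,\qquad r\le s,\tag{3.3}$$
with $G_k\in\mathcal M$, $g'_{tk}\in\mathcal G$ and $q'_{tk}\in R$. The bound on $r$ is needed because a shape can always be split into parts. A competitor is not required to be in general position, and its weights may vanish.

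## § 4. Determination of the categories by $s+1$ environments.

THEOREM 4.1. *Assume* (A1) *and* (A2). *Let $F_1,\dots,F_s\in\mathcal M$ be nonzero, and let $\Gamma$ be given by Lemma 2 for any finite family containing them. Let $T=s+1$, and suppose that*

(4.1) *the numbers $\chi(g_{ti})-\chi(g_{t1})$, $0\le t\le s$, $2\le i\le s$, are linearly independent over $\mathbb Q$ modulo $\Gamma$.*

*Then, for all nonzero weights $q_{ti}$, every competitor has $r=s$, and for each $t$ its terms are a permutation of $\nu_{t1},\dots,\nu_{ts}$.*

Since $\Gamma$ is countable, (4.1) excludes only countably many hyperplanes in the space of the values $\chi(g_{ti})$. If no shape is a multiple of a transform of another, the permutation is necessarily the same for all $t$. When $T>s+1$, the theorem may be applied to any $s+1$ environments satisfying (4.1).

PROOF. Discard the $G_k$ which are zero, and add terms with zero weights, so that $r=s$ and all $G_k\ne0$. We shall find that no weight is zero, which shows that no term was added.

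Apply a group element $h_t$ to both representations of $P_t$. By (4.1) and the surjectivity of $\chi$, the $h_t$ can be chosen so that all the degrees $v_{ti}=\deg g_{ti}$ become independent. Put $y_{tk}=q'_{tk}g'_{tk}$ and $Y=(y_{tk})$.

*Step 1. Elimination of the $G_k$.* Let $I$ be a minimal set of rows of $Y$ which is left dependent over $\mathcal D$, and write $|I|=\rho+1$. The submatrix $Y_I$ has rank $\rho\le s$. Choose a set $K$ of $\rho$ columns spanning its right column space, and fix $t_0\in I$. Let $H$ be generated by the $\rho^2$ elements
$$g'_{tk}(g'_{t_0k})^{-1},\qquad t\in I\setminus\{t_0\},\ k\in K.\tag{4.2}$$

Lemma 1, applied to the matrix $(y_{tk}(g'_{t_0k})^{-1})_{t\in I,k\in K}$, gives a nonzero $w$ over $R[H]$ with $wY_I=0$. By the minimality of $I$, every $w_t$ is nonzero. From (3.1) and (3.3),
$$\sum_{t\in I}\sum_{i=1}^sw_t\nu_{ti}=0.$$

Let $U\subset\Lambda$ be the $\mathbb Q$-span of the degrees of the elements (4.2). Divide $I\times\{1,\dots,s\}$ into *classes* according to the value of $v_{ti}$ modulo $U$. By Lemma 2,
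$$\sum_{(t,i)\in C}w_t\nu_{ti}=0\quad\text{for each class }C.\tag{4.3}$$
Let $c$ be the number of classes. In each class subtract one degree $v_{ti}$ from all the others. The resulting differences are independent and lie in $U$. Hence
$$s(\rho+1)-c\le\dim U\le\rho^2.\tag{4.4}$$

*Step 2. There are at most $\rho$ classes.* For a set $J$ of classes, let $I(J)$ be the set of rows which they meet. If $c\ge\rho+1$, there is a minimal nonempty $J$ with $|I(J)|\le|J|$. Minimality gives $|I(J')|\ge|J'|$ for every $J'\subset J$, with equality for $J'=J$. By Hall's marriage theorem, we can select one member from each class of $J$ so that exactly one lies in each row of $I(J)$.

Choose $\ell$ with $\ell(v_{ti})=0$ for the selected members and $\ell(v_{ti})=1$ for all others. Let $t\in I(J)$ minimize $\ell(\lambda(w_t))$, and let $C$ be the class whose selected member lies in row $t$. That member gives the unique lowest term of (4.3), contrary to (2.1). Thus $c\le\rho$.

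Now (4.4) gives $s(\rho+1)\le\rho(\rho+1)$, and therefore
$$\rho=s,\qquad c=s,\qquad\dim U=s^2.\tag{4.5}$$
If some $q'_{tk}$ were zero, we could have taken $g'_{tk}$ equal to another group element of the same column, without changing (3.3). That choice would make $\dim U<s^2$. So all the $q'_{tk}$ are nonzero.

*Step 3. Each class comes from one column.* By (4.5), the degrees of the elements (4.2) are independent. Replace $(g'_{tk},G_k)$ by $(g'_{tk}b_k,b_k^{-1}G_k)$, with $b_k\in\mathcal G$ chosen so that all entries of $Y$ have independent degrees. This preserves $wY=0$ and the terms of the competitor.

By Lemma 3(ii) and (4.3), each class has at least $s+1$ members. There are $s$ classes and $s(s+1)$ members in all, so each has exactly $s+1$. By Lemma 3(iii), a class $C$ contains one pair $(t,i)$ from each row, and for these pairs
$$\nu_{ti}=y_{t\,k(C)}Z_C.$$
Summing over the classes and using the injectivity of $Y$, we obtain
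$$G_k=\sum_{C:\,k(C)=k}Z_C.$$
Since no $G_k$ is zero, the map $C\mapsto k(C)$ is onto, and hence bijective. Thus $G_{k(C)}=Z_C$, which proves the theorem. ∎

The number $s+1$ cannot be reduced.

THEOREM 4.2. *Let $s\ge2$ and $T=s$.*

(i) *For all shapes, transformations and positive weights, there is a competitor with nonnegative weights whose terms are not the true components.*

(ii) *Let $\mathcal G$ be the translations of $R$, and let all weights equal $1/s$. Suppose that each $F_i$ has a characteristic function vanishing outside $[-1,1]$, and a density lying between two positive multiples of $(1+x^2)^{-1}$. Then, for a nonempty open set of translations, there is such a competitor with probability densities as shapes and all weights equal to $1/s$.*

An example of a shape as in (ii) is the average of the density $(1-\cos x)/(\pi x^2)$ and its translate by $\pi$.

PROOF. Number the environments $1,\dots,s$. For (i), regard each $P_t$ as a category which occurs only in environment $t$.

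For (ii), write $\hat F(u)=\int e^{\mathrm iux}F(dx)$. For translations $m=(m_{ti})$, let $A_m(u)$ be the matrix with first row $(e^{\mathrm ium_{1i}})_i$ and with $t$-th row
$$\Big(\frac{e^{\mathrm ium_{ti}}-e^{\mathrm ium_{1i}}}{\mathrm iu}\Big)_i,\qquad t\ge2.$$
It is analytic in $(m,u)$. If $m_{ti}=1$ for $t=i\ge2$ and $m_{ti}=0$ otherwise, it is triangular and invertible for $|u|\le2$. It is therefore invertible on this interval for all $m$ in an open set.

Fix $m$ in that set. Obtain $m'$ by adding a small $\varepsilon$ to $m_{21}$ and subtracting it from $m_{22}$. Define the vector $G=(G_k)$ by
$$\hat G=A_{m'}^{-1}A_m\hat F\quad\text{on }[-1,1],\qquad \hat G=0\quad\text{elsewhere}.$$
Then $(G,m')$ and $(F,m)$ give the same $s$ mixtures. The matrices $A_m(0)$ and $A_{m'}(0)$ have the same row sums, so each $G_k$ has mass one.

Let $\zeta$ be a smooth even function equal to one on $[-1,1]$ and supported in $(-2,2)$. Then $G=F+\kappa*F$, where $\hat\kappa=\zeta(A_{m'}^{-1}A_m-\mathrm{Id})$. The matrix $\kappa$ is real, because $A_m(-u)=\overline{A_m(u)}$. Two integrations by parts bound its entries by $O(|\varepsilon|)(1+x^2)^{-1}$. Hence the $G_k$ have positive densities for small $\varepsilon$.

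If the terms of $G_1$ in environments 1 and 2 were $\nu_{1i}$ and $\nu_{2j}$, then $\nu_{2j}$ would be the translate of $\nu_{1i}$ by $m_{21}+\varepsilon-m_{11}$. For each pair $(i,j)$ this holds for at most one $\varepsilon$. Every other small $\varepsilon$ gives the required competitor. ∎

EXAMPLE 4.1 (Translations). Let $\mathcal M$ consist of all finite signed measures on $R^d$. Let $\mathcal G$ consist of the translations $\tau_m$, and let $\chi(\tau_m)$ be the first coordinate of $m$. A relation $\sum_jc_j\tau_{m_j}\mu=0$ gives
$$\Big(\sum_jc_je^{\mathrm i\langle u,m_j\rangle}\Big)\hat\mu(u)=0.$$
A nonzero exponential sum vanishes only on a null set, and $\hat\mu$ is continuous. Thus (A2) holds, as is well known (cf. [3]). Theorem 4.1 applies to arbitrary probability laws and almost all translations, however small.

EXAMPLE 4.2 (Locations and scales). Let $\mathcal G$ be the solvable group of maps $x\mapsto m+\sigma x$, where $\sigma$ is a positive diagonal matrix, and let $\chi=\log\det\sigma$. Let $\mathcal M$ consist of the finite signed measures such that
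$$|\hat\mu(u)|=O(\exp(-|u|^\varepsilon))\quad\text{for some }\varepsilon>0.\tag{4.6}$$
This invariant vector space contains the convolution of any law with any nondegenerate normal law. We verify (A2).

Nazarov's inequality [10] states that, for a sum $p$ of $N$ exponentials with purely imaginary exponents, an interval $B$, and a subset $E\subset B$ of positive measure,
$$\sup_B|p|\le(C|B|/|E|)^{N}\sup_E|p|,\tag{4.7}$$
where $C$ is an absolute constant. It also holds for a ball $B\subset R^d$, with $Cd$ in place of $C$. Indeed, by polar coordinates, some ray from a maximum point of $|p|$ has at least the fraction $|E|/(d|B|)$ of its length in $B$ lying in $E$. This reduction to a ray is a device of Brudnyi and Ganzburg.

A nontrivial relation among the transforms of $\mu$ has the form
$$\sum_{j=0}^Jp_j(u)\hat\mu(\sigma_ju)=0,$$
with distinct $\sigma_j$ and nonzero bounded exponential sums $p_j$. The case $J=0$ is covered by Example 4.1.

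For $J\ge1$, choose $\beta_l>0$ with sum one so that the numbers $\sum_l\beta_l\log(\sigma_j)_{ll}$ are distinct. After renumbering and rescaling $u$, we may suppose that $\sigma_0=\mathrm{Id}$ and that these numbers are at least $a>0$ for $j\ge1$. For some constant $K$,
$$|p_0(u)|\,|\hat\mu(u)|\le K\max_{j\ge1}|\hat\mu(\sigma_ju)|.\tag{4.8}$$

Let $\Sigma_n$ be the set of products of $n$ factors from $\sigma_1,\dots,\sigma_J$. It has at most $(n+1)^J$ elements. Fix a ball $B$ centred at the origin. There is $\delta>0$ with $\sigma B\supset\delta^nB$ for all $\sigma\in\Sigma_n$. Since $p_0$ vanishes to at most a finite order at the origin, it follows that
$$\sup_{u\in B}|p_0(\sigma u)|\ge b^{n+1}$$
for some $b>0$.

By (4.7), the measures of the sets $\{u\in B:|p_0(\sigma u)|\le e^{-n^2}\}$ are summable over $n$ and $\sigma\in\Sigma_n$. The Borel–Cantelli lemma gives, for almost every $u$, a number $c(u)>0$ such that
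$$|p_0(\sigma u)|\ge c(u)e^{-n^2}\qquad(n\ge0,\ \sigma\in\Sigma_n).$$
Iteration of (4.8) now yields
$$|\hat\mu(u)|\le(K/c(u))^ne^{n^3}\max_{\sigma\in\Sigma_n}|\hat\mu(\sigma u)|.$$
Here $|\sigma u|\ge e^{an}\prod_l|u_l|^{\beta_l}$. By (4.6), the right side tends to zero for almost every $u$. Hence $\mu=0$, and (A2) holds.

Thus, within the class (4.6), $s+1$ environments determine the components for almost all scales and **all** locations and positive weights.

Some condition on the shapes is necessary here. For $a_1<a_2<a_3<a_4$ we have, almost everywhere,
$$1_{[a_1,a_3]}+1_{[a_2,a_4]}=1_{[a_1,a_4]}+1_{[a_2,a_3]}.$$
So two uniform categories which overlap in this way, with weights proportional to their lengths, are not determined by any number of environments.

EXAMPLE 4.3 (Exponential tilts). Let $\mathcal M$ be the real measurable functions on $R^d$ modulo null sets. Let $\beta\in R^d$ act by multiplication by $e^{\langle\beta,x\rangle}$, and put $\chi(\beta)=\beta_1$. Condition (A2) holds because a nonzero exponential sum vanishes only on a null set. Normalizing constants can be absorbed into the weights. Hence $s+1$ environments determine the components for arbitrary densities and almost all integrable tilts.

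## § 5. Self-learning from a dependent sequence of patterns.

In this section the transformations are translations, and each $F_i$ has a density $f_i$. As in [14], let $\xi^n$ and $\alpha^n$ denote the first $n$ patterns and their categories. We assume the transition density
$$p(x^n,\theta_i\mid\xi^{n-1},\alpha^{n-1})=q_i^{(n)}f_i(x^n-m_{t_ni}).\tag{5.1}$$
The environment $t_n$ and the probability vector $q^{(n)}$ may be arbitrary functions of the history. The observer sees only the pairs $(t_n,x^n)$ and does not know $s$.

Let $Q_{ti}(n)$ be the fraction of the first $n$ instants having environment $t$ and category $\theta_i$. Let $\varphi$ be the standard normal density. Take $\Gamma$ from Lemma 2 for the family $F_i$, $\varphi*F_i$, $\partial_l\varphi*F_i$ ($i\le s$, $l\le d$). We assume:

(B1) $T\ge s+1$, and the first coordinates of the $m_{ti}$ are linearly independent over $\mathbb Q$ modulo $\Gamma$,

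(B2) $\liminf_nQ_{ti}(n)>0$ with probability one, for all $t$ and $i$.

For given shapes and $T\ge s+1$, (B1) holds for almost all $(m_{ti})$. The frequencies need not converge.

A *description* $D$ of order $r$ consists of probability laws $G_1,\dots,G_r$, positions $m'_{tk}$, and weights $q'_{tk}\ge0$ whose sum over $(t,k)$ is one. Its components $\nu_{tk}(D)$ and mixtures $P_t(D)$ are formed as in (3.1). Let $D_n^*$ be the description $(F_i,m_{ti},Q_{ti}(n))$. Put
$$\|\mu\|^2=\int|\hat\mu(u)|^2\varphi(u)\,du,\qquad
\Delta_n(D)=\max_t\Big\|P_t(D)-\frac1n\sum_{j\le n,\ t_j=t}\delta_{x^j}\Big\|.$$
For two descriptions of the same order, put
$$\operatorname{dist}(D,D')=\max_t\min_\pi\sum_k\|\nu_{tk}(D)-\nu_{t\pi(k)}(D')\|_{BL}.$$
Here $\pi$ ranges over permutations, and $\|\cdot\|_{BL}$ is the dual bounded Lipschitz norm.

To make all choices measurable, enumerate the *rational* descriptions, namely those with finitely supported shapes and rational atoms, masses, positions and weights. Every description is a weak limit of rational ones, component by component. Call a rational description *admissible* at instant $n$ if $\Delta_n(D)<n^{-1/3}$. One of order $T$ always exists. The algorithm has three steps.

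1. Let $s_n$ be the least order of an admissible description.
2. Let $D_n$ be the first admissible description of order $s_n$ whose $\Delta_n$ is within $1/n$ of the infimum over such descriptions.
3. Let $\rho_n=1/n+\sup\operatorname{dist}(D_n,D)$, the supremum being over admissible $D$ of order $s_n$. Convolve $\nu_{tk}(D_n)$ with the centred normal density of covariance $\rho_n\mathrm{Id}$, and call the result $p^{(n)}_{tk}$. In environment $t$, assign $x$ to a $k$ maximizing $p_{tk}^{(n)}(x)$.

THEOREM 5.1. *Assume* (5.1), (B1) *and* (B2). *With probability one, $s_n=s$ for all large $n$, and for every $t$*
$$\min_\pi\sum_{i=1}^s\big\|p^{(n)}_{t\pi(i)}-Q_{ti}(n)f_i(\cdot-m_{ti})\big\|_1\longrightarrow0.\tag{5.2}$$
*Consequently, up to the names of the categories, the excess of the risk of the rule over the Bayes risk for the frequencies $Q_{ti}(n)$ tends to zero.*

PROOF. Subtract from $\delta_{x^j}$ the law of $x^j$ given its environment and category, and multiply by $1_{\{t_j=t\}}$. By (5.1), these are martingale differences in a Hilbert space, of norm at most 2. For their partial sums $S_j$, Theorem 3.5 of [11] gives
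$$P\big[\max_{j\le n}\|S_j\|\ge z\big]\le2\exp(-z^2/(8n)).$$
Put $\varepsilon_n=\Delta_n(D_n^*)$. The inequality and the Borel–Cantelli lemma along powers of two give
$$\varepsilon_n=O_P(n^{-1/2}),\qquad\varepsilon_n=O\big(\sqrt{\log\log n/n}\big)\ \text{ almost surely}.\tag{5.3}$$
Fix a path on which the last bound and (B2) hold. For large $n$, $D_n^*$ is a limit of admissible descriptions, so $s_n\le s$.

We claim that every sequence $D'_n$ of admissible descriptions of order at most $s$ eventually has order $s$, and satisfies
$$\operatorname{dist}(D'_n,D_n^*)\to0.\tag{5.4}$$

From any subsequence, choose a further one along which the order is constant, $Q_{ti}(n)\to q_{ti}>0$, and the weights of $D'_n$ converge to some $q'_{tk}$. Then $P_t(D'_n)$ converges in norm, and hence vaguely, to $\sum_iq_{ti}\tau_{m_{ti}}F_i$. On both sides the masses add to one over $t$. The convergence is therefore weak, and the sequences are tight.

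For each $k$ having some $q'_{tk}>0$, translate its shape so that its position in one such environment is zero. A component is dominated by its mixture, so these shapes are tight. Tightness also bounds its positions in all other environments where $q'_{tk}>0$. Along a further subsequence these shapes and positions converge, while the components with $q'_{tk}=0$ tend to zero. The limit is a competitor. By Theorem 4.1 it has order $s$ and the true components. This proves the claim.

It follows that $s_n=s$ eventually and that $\rho_n\to0$. Moreover $\operatorname{dist}(D_n,D_n^*)\le\rho_n$ eventually, since $D_n^*$ is a limit of admissible descriptions.

If $\varphi_h$ is the centred normal density of covariance $h^2\mathrm{Id}$ and $h\le1$, duality gives
$$\|\varphi_h*\mu\|_1\le C_d\|\mu\|_{BL}/h.$$
With $h=\sqrt{\rho_n}$, the left side of (5.2) is thus at most
$$C_d\sqrt{\rho_n}+\sum_i\|\varphi_h*f_i-f_i\|_1,$$
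which tends to zero. The last assertion follows from (3.2). ∎

Already with the least possible number of environments, the displacements are learned at the parametric rate.

THEOREM 5.2. *Assume* (5.1), (B1) *and* (B2), *and suppose that no two shapes are translates of each other. After a suitable numbering of its categories, the positions $m'_{ti}$ and weights $q'_{ti}$ of $D_n$ satisfy*
$$|(m'_{ti}-m'_{0i})-(m_{ti}-m_{0i})|+\Big|\frac{q'_{ti}}{q'_{0i}}-\frac{Q_{ti}(n)}{Q_{0i}(n)}\Big|=O_P(n^{-1/2})$$
*for all $t$ and $i$. The left side is $O(\sqrt{\log\log n/n})$ with probability one.*

PROOF. Fix a path as before. For large $n$,
$$\max_t\|P_t(D_n)-P_t(D_n^*)\|\le\varepsilon'_n:=2\varepsilon_n+1/n.\tag{5.5}$$
If two sequences of translates of the same laws converge weakly to probability laws, the limits are translates of each other. Hence the matching permutations in (5.4) are eventually independent of $t$, and we take them to be the identity.

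Translate and rescale the fitted shapes so that their weights and positions become
$$q''_{ti}=q'_{ti}Q_{0i}(n)/q'_{0i},\qquad m''_{ti}=m'_{ti}-m'_{0i}+m_{0i}.$$
The components are unchanged. By (5.4),
$$e_n=\max_{t,i}\big(|q''_{ti}-Q_{ti}(n)|+|m''_{ti}-m_{ti}|\big)\to0.$$
In view of (5.3), it suffices to prove $e_n=O(\varepsilon'_n)$.

Suppose not. Along a subsequence we have $\varepsilon'_n/e_n\to0$, $Q_{ti}(n)\to q_{ti}>0$, and
$$(q''_{ti}-Q_{ti}(n))/e_n\to a_{ti},\qquad(m''_{ti}-m_{ti})/e_n\to h_{ti}.$$
These last limits vanish for $t=0$, but not for all $t$. Retain $s+1$ environments, including environment 0 and one with a nonzero limit, and number them $0,\dots,s$.

Let $W_n(u)$ be the vector of signed maximal minors of the matrix $(q''_{ti}e^{\mathrm i\langle u,m''_{ti}\rangle})$. It is uniformly bounded. It converges pointwise to the Fourier transform of the corresponding vector $w\in\mathcal A^{s+1}$ for $X=(q_{ti}\tau_{m_{ti}})$. We have $wX=0$, and $w\neq0$ because the terms of each minor have distinct degrees.

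The vector $W_n$ annihilates the columns of its own matrix, and hence also the Fourier transforms of the fitted mixtures. By (5.5), the function
$$\sum_tW_{n,t}(u)\sum_i\big(q''_{ti}e^{\mathrm i\langle u,m''_{ti}\rangle}-Q_{ti}(n)e^{\mathrm i\langle u,m_{ti}\rangle}\big)\hat F_i(u)$$
has norm $O(\varepsilon'_n)$ in $L^2(\varphi)$. Divide by $e_n$, apply Fatou's lemma, and multiply by $e^{-|u|^2/2}$. We obtain
$$\sum_{t,i}w_t\tau_{m_{ti}}Z_{ti}=0,\qquad
\hat Z_{ti}(u)=(a_{ti}+\mathrm iq_{ti}\langle u,h_{ti}\rangle)e^{-|u|^2/2}\hat F_i(u).\tag{5.6}$$

By the choice of the family defining $\Gamma$, each $Z_{ti}$ lies in $\mathcal N_0$. Every degree occurring in $w_t\tau_{m_{ti}}$ is a sum of degrees of entries of $X$, two from column $i$ and one from each other column. By (B1) and Lemma 2, the relation (5.6) therefore holds for each $i$ separately.

Since $Z_{0i}=0$, each of these relations has at most $s$ nonzero terms. Lemma 3(ii), applied to $X$, shows that all $Z_{ti}$ vanish. As $\hat F_i$ has no zero near the origin, all $a_{ti}$ and $h_{ti}$ vanish. This contradiction proves the theorem. ∎

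EXAMPLE 5.1. Suppose that, along the instants of each environment $t$, the probabilities $q_i^{(n)}$ converge to positive limits, and that each environment has positive lower frequency. This is the analogue for several environments of Example 5.1 in [14]. By the strong law for bounded martingale differences, $Q_{ti}(n)/\sum_jQ_{tj}(n)$ has the same limits. Under (B1), the rule of Theorem 5.1 then approaches the risk of the Bayes rule for the transition density (5.1) itself, up to the names of the categories.

In particular, let $d=1$, let the shapes be centred normal laws with distinct variances greater than one, and let all $m_{ti}$ lie in $[0,1]$. Every mixture density increases to the left of this interval, decreases to the right of it, and is strictly concave on it. Each environment thus shows a single mode. Nevertheless, for almost all positions, $s+1$ environments reveal all $s$ categories and their Bayes rule to an observer who does not know that the shapes are normal.
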